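# Viscosity iteration for hierarchical variational inequalities when the mappings converge only along a subsequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit viscosity scheme of Ceng, Wen and Yao for a strongly accretive variational inequality over the common fixed point set $F$ of nonexpansive mappings $T_k$. The space is reflexive and has a uniformly Gâteaux differentiable norm and the fixed point property. Their theorem requires the whole sequence $\{T_k\}$ to converge, with summable variation, to a mapping whose fixed point set is $F$. Under weaker parameter conditions, we require only pointwise convergence along a prescribed set $N$ of indices, and we determine how sparse $N$ may be. Let $d(k)$ be the distance from $k$ to $N$, and let $m(k)$ be the viscosity weight of the gap of $N$ containing $k$. For every concave modulus $\omega$, the scheme converges strongly for all data, in all such spaces with modulus of Gâteaux differentiability $O(\omega)$, if and only if $d(k)\,\omega(m(k))\to0$ in a weighted density. Necessity is proved in a renorming of $\ell^2$ built from a Cantor measure. We also obtain exact criteria for the whole class of spaces, for each infinite-dimensional $L^q$ with $1<q<\infty$, and for each nonzero finite-dimensional smooth space. When the space is also uniformly convex, we give a sufficient condition for arbitrary countable families.

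**Keywords.** Nonexpansive mapping; Hierarchical variational inequality; Viscosity approximation; Modulus of smoothness.

**2020 Mathematics Subject Classification.** 47H09, 47J20, 47J25, 46B20.

## 1. Introduction

Throughout, $X$ is a smooth real Banach space with dual $X^*$. Its normalized duality mapping $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A mapping $T$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ denotes its fixed point set.

The norm is uniformly Gâteaux differentiable if, for each $y$, the quotient $(\|x+ty\|-\|x\|)/t$ converges uniformly over unit vectors $x$ as $t\to0$. In that case $J$ is norm-to-weak\* uniformly continuous on bounded sets. The space has the fixed point property if every nonexpansive self-mapping of a nonempty bounded closed convex subset has a fixed point. Reflexive spaces with normal structure have this property [10], and they include all uniformly smooth spaces [18]. The preprint [13] asserts the property for every reflexive space; we do not use that result.

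Let $T_0,T_1,\dots$ be nonexpansive self-mappings of $X$ with $F=\bigcap_k\operatorname{Fix}(T_k)\ne\emptyset$. Let $f$ be a contraction and $A$ a strongly positive bounded linear operator. The hierarchical variational inequality, a problem of the kind studied by Yamada [20], asks for $x^*\in F$ with
$$\langle (f-A)x^*,J(p-x^*)\rangle\le0\qquad\text{for all }p\in F.\tag{1.1}$$
Building on Cai and Bu [6], Ceng, Wen and Yao [8] introduced the scheme
$$\begin{cases}y_k=\alpha_kf(y_k)+\beta_kx_k+((1-\beta_k)I-\alpha_kA)T_ky_k,\\ x_{k+1}=\gamma_kf(y_k)+(I-\gamma_kA)T_ky_k.\end{cases}\tag{1.2}$$
Their convergence theorem, recalled as Theorem 2.1, uses the summability condition of [1]. This forces the whole sequence $\{T_k\}$ to approach one mapping with fixed point set $F$. Aoyama and Toyoda [2] removed summability for Halpern's iteration with a strongly nonexpansive sequence. They assume instead the NST condition, which also constrains the whole sequence.

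A second line of work uses the members of a family in turn. In Hilbert space, Bauschke [4] treated cyclic orders and Cegielski and Zalas [7] treated almost cyclic ones. For feasibility problems, Barshad and Censor [3] allow infinitely many operators, each used within windows of bounded length. Tseng [17] allowed growing windows for products of firmly nonexpansive mappings without a viscosity term.

In this paper we assume only that $T_k\to T$ pointwise along an infinite set $N$ of indices, with $\operatorname{Fix}(T)=F$. At the other indices, $T_k$ may be any nonexpansive mapping that fixes $F$. Put $\lambda_k=\alpha_k/(\alpha_k+\beta_k)$. Let $d(k)$ be the distance from $k$ to $N$, and let $m(k)$ be the sum of the $\lambda_l$ over the gap of $N$ containing $k$, endpoints included. Under assumptions (H1)–(H3) of Section 3, Theorem 4.1 gives the following necessary and sufficient conditions for convergence for all data. Limits are taken in the $\lambda$-density defined in Section 2.

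| Spaces satisfying (H1) | Exact condition |
|---|---|
| all those with Gâteaux modulus $O(\omega)$ | $d(k)\,\omega(m(k))\to0$ |
| all of them | $m(k)\to0$ and $d$ is tight |
| any one infinite-dimensional $L^q$, $1<q<\infty$ | $d(k)\,m(k)\to0$ |
| any one nonzero finite-dimensional space | $m(k)\to0$ |

Thus the admissible sparsity is governed by the rate in the differentiability hypothesis of [8]. Their Theorem 3.1 falls under the case $N=\mathbb N$, where $d=m=0$. In uniformly convex spaces, Theorem 3.2 below also treats countable families that do not approach any single mapping.

## 2. Preliminaries

Write $\mathbb N=\{0,1,\dots\}$, and put
$$\Phi(a)=\tfrac12\|a\|^2,\qquad D(a,b)=\Phi(a)-\Phi(b)-\langle a-b,Jb\rangle\ge0 .$$

A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies $\omega(\Lambda t)\le\Lambda\omega(t)$ for $\Lambda\ge1$. We call $X$ *$\omega$-smooth* if for all $v\in X$ and $R>0$ there is $C$ such that
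$$|\langle v,J(a+tv)-Ja\rangle|\le C\omega(|t|)\qquad(\|a\|\le R,\ |t|\le1).\tag{2.1}$$
If the norm is uniformly Gâteaux differentiable, then for each $v$ and $R$ some modulus satisfies (2.1).

We call $X$ *uniformly $\omega$-smooth* if $\|Ja-Jb\|\le C_R\,\omega(\|a-b\|)$ on each ball of radius $R$. This implies $\omega$-smoothness. A space is uniformly smooth exactly when it is uniformly $\omega$-smooth for some $\omega$. For $1<r\le2$, the choice $\omega(t)=t^{r-1}$ gives exactly the $r$-uniformly smooth spaces. For $1<q<\infty$, either $L^q$ or its dual is $2$-uniformly smooth. See [9] for these facts.

**Proposition 2.1** ([14, 16]; see [2, Lemma 2.3]). *Let $X$ be reflexive, with a uniformly Gâteaux differentiable norm and the fixed point property. Let $S:X\to X$ be nonexpansive with a fixed point. For each $u\in X$, the solution of $z_s=su+(1-s)Sz_s$ converges strongly as $s\downarrow0$ to a point $Qu$, and $Q$ is a nonexpansive retraction onto $\operatorname{Fix}(S)$.*

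**Proposition 2.2** ([5, Lemma 3]). *Let $S_1,S_2,\dots$ be nonexpansive self-mappings of a strictly convex Banach space with a common fixed point. Then $S=\sum_i2^{-i}S_i$ is nonexpansive and $\operatorname{Fix}(S)=\bigcap_i\operatorname{Fix}(S_i)$.*

The result that we improve is the following.

**Theorem 2.1** ([8, Theorem 3.1]). *Let $X$ be reflexive, with a uniformly Gâteaux differentiable norm and normal structure. Let $f,A,T_k$ act on a nonempty closed convex set $C$ with $C\pm C\subset C$, where $f$ is a $\rho$-contraction and $A$ is strongly positive with coefficient $\bar\gamma\in(\rho,1+\rho)$. Let the parameters lie in $(0,1)$, with $\alpha_k,\beta_k\to0$, $\gamma_k=O(\alpha_k)$ and $\sum\lambda_k=\infty$. Suppose that $\sum_k\sup_{x\in B}\|T_{k+1}x-T_kx\|<\infty$ for each bounded $B\subset C$, and that $\operatorname{Fix}(\lim_kT_k)=F\neq\emptyset$. Then (1.2) converges strongly to the solution of (1.1).*

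**Lemma 2.1.** *Let $\|a\|,\|b\|\le R$ and $0<t\le1$.*

1. *If (2.1) holds for $v$ and $R$, then $|\langle v,Ja-Jb\rangle|\le D(a,b)/t+C\omega(t)$.*
2. *If $X$ is uniformly $\omega$-smooth, the same bound holds for $\|Ja-Jb\|$, with $C$ depending on $R$.*
3. *If $X^*$ is uniformly $\omega$-smooth, the same bound holds for $\|a-b\|$, with $C$ depending on $R$.*

*Proof.* For $s=\pm t$, convexity gives
$$\Phi(a)+s\langle v,J(a+sv)\rangle\ge\Phi(a+sv)\ge\Phi(a)-D(a,b)+s\langle v,Jb\rangle .$$
Hence $s\langle v,Jb-Ja\rangle\le D(a,b)+Ct\,\omega(t)$, which proves (1). Taking the supremum over unit vectors $v$ gives (2). The duality mapping of $X^*$ is $J^{-1}$, and its analogue $D_*$ of $D$ satisfies $D_*(Jb,Ja)=D(a,b)$. So (3) is (2) applied in $X^*$. ∎

Now fix $\lambda_k\in(0,1)$ with $\sum\lambda_k=\infty$, and write $\lambda(E)=\sum_{k\in E}\lambda_k$. The *window* $W(n)$ is the shortest interval of integers that starts at $n$ and has weight at least $1$. Thus $1\le\lambda(W(n))<2$. Put
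$$\bar\delta(E)=\limsup_{n\to\infty}\lambda(E\cap W(n)).$$
This set function is subadditive. We call $E$ *negligible* if $\bar\delta(E)=0$. A nonnegative sequence $c_k$ *tends to $0$ in $\lambda$-density* if $\{k:c_k>\varepsilon\}$ is negligible for every $\varepsilon>0$.

The next lemma is a density version of a standard one [19].

**Lemma 2.2.** *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\tau_k)a_k+\tau_kc_k$ for large $k$. Suppose that $\tau_k\in[0,1]$, that $\tau_k/\lambda_k$ lies between two positive constants, that $c_k$ is bounded above, and that $\max\{c_k,0\}\to0$ in $\lambda$-density. Then $a_k\to0$.*

*Proof.* Fix $\varepsilon>0$ and let $u_k=\max\{a_k-\varepsilon,0\}$. For some $M$ and all large $k$,
$$u_{k+1}\le(1-\tau_k)u_k+M\lambda_k\mathbf 1_{\{c_k>\varepsilon\}}.$$
Split $\mathbb N$ into consecutive windows $W(n_j)$, and let $c=\inf\tau_k/\lambda_k$. Then $u_{n_{j+1}}\le e^{-c}u_{n_j}+o(1)$, and $u_k\le u_{n_j}+o(1)$ on $W(n_j)$. Hence $u_k\to0$. ∎

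The following selection lemma replaces the monotonicity argument of Maingé [12]. Its proof is the covering argument for the Hardy–Littlewood maximal inequality.

**Lemma 2.3.** *Let $D_k\ge0$ satisfy $\sum_{k\in I}D_k\le M(1+\lambda(I))$ for all finite intervals $I$. Let $E$ be nonnegligible and let $B_1,B_2,\dots$ be negligible. Then there are a constant $K$ and indices $k_1<k_2<\cdots$ with $k_j\in E\setminus B_j$ such that*
$$\sum_{k\in I}D_k\le K\lambda(I)\quad\text{for every finite interval }I\ni k_j.\tag{2.2}$$

*Proof.* Take $K\ge2M$ with $10M/K<\bar\delta(E)$. Let $B$ be the union of the intervals that violate the inequality in (2.2). Each such interval has weight less than $1$. So those that meet a given window $W$ are finite in number and lie in an interval of weight at most $4$.

A minimal subfamily covering $B\cap W$ covers each integer at most twice. Therefore $\lambda(B\cap W)\le2\cdot5M/K$. It follows that $E\setminus(B\cup B_j)$ is nonnegligible, and hence infinite, for every $j$. ∎

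Let $N\subset\mathbb N$ be infinite. We may assume that $0\in N$. A *gap* is a maximal interval of $\mathbb N\setminus N$. For $k\notin N$, let $k^-<k<k^+$ be the neighbouring elements of $N$, and put
$$d(k)=\min\{k-k^-,\,k^+-k\},\qquad m(k)=\sum_{l=k^-}^{k^+}\lambda_l .$$
On $N$ put $d=m=0$. Our main condition on $N$ is
$$d(k)\,\omega(m(k))\to0\quad\text{in }\lambda\text{-density}.\tag{$G_\omega$}$$
We say that $d$ is *tight* if $\bar\delta(\{d>L\})\to0$ as $L\to\infty$.

**Lemma 2.4.** *Condition $(G_\omega)$ holds for every modulus $\omega$ if and only if $m(k)\to0$ in $\lambda$-density and $d$ is tight.*

*Proof.* Sufficiency follows from the inclusion
$$\{d\,\omega(m)>\varepsilon\}\subset\{d>L\}\cup\{\omega(m)>\varepsilon/L\}.$$
Conversely, each $(G_\omega)$ gives $m(k)\to0$ in $\lambda$-density, because $d\ge1$ off $N$. If $d$ is not tight, there are $\eta>0$ and windows $W_j$ moving to infinity with $\lambda(W_j\cap\{d>2^j\})\ge\eta$. Put $\mu_j=\min_{k\in W_j}\lambda_k$ and
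$$\omega(t)=t+\sum_{j\ge1}2^{-j}\min\{1,t/\mu_j\}.$$
Then $d\,\omega(m)>1$ on $W_j\cap\{d>2^j\}$, so $(G_\omega)$ fails. ∎

## 3. Iterative algorithm and convergence criteria

We make the following standing assumptions.

- **(H1)** $X$ is reflexive and has a uniformly Gâteaux differentiable norm and the fixed point property.
- **(H2)** Each $T_k:X\to X$ is nonexpansive, and $F\ne\emptyset$. The mapping $f$ is a $\rho$-contraction. The bounded linear operator $A$ satisfies $\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^2$, where $\sigma:=\bar\gamma-\rho>0$.
- **(H3)** $\alpha_k,\beta_k\in(0,1)$ and $\gamma_k\in[0,1)$. With $\lambda_k=\alpha_k/(\alpha_k+\beta_k)$, we have $\alpha_k,\beta_k\to0$, $\gamma_k/\lambda_k\to0$ and $\sum\lambda_k=\infty$.

Below, $\{x_k\}$ and $\{y_k\}$ are any sequences satisfying (1.2).

Fix $\gamma'\in(\rho,\bar\gamma)$. Applying $\|(I+tA)z\|\ge(1+t\bar\gamma)\|z\|$ to $z=(I-tA)x$ gives $\|I-tA\|\le(1+t^2\|A\|^2)/(1+t\bar\gamma)$. Hence
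$$\|I-tA\|\le1-\gamma't\quad\text{for all small }t\ge0.\tag{3.1}$$

For a nonexpansive mapping $S$, call a bounded sequence $\{w_j\}$ *$S$-admissible* if
$$\limsup_j\langle z-Sz,J(w_j-z)\rangle\le0\quad\text{for all }z\in X.$$
By (H1), this property is unchanged if we add a sequence tending to $0$ in norm. Part (2) of the next lemma adapts a well-known argument; compare [15].

**Lemma 3.1.** *Let $S:X\to X$ be nonexpansive with a fixed point.*

1. *If nonexpansive mappings $R_j$ converge pointwise to $S$, the sequence $\{w_j\}$ is bounded, and $w_j-R_jw_j\to0$, then $\{w_j\}$ is $S$-admissible.*
2. *Problem (1.1), with $\operatorname{Fix}(S)$ in place of $F$, has a unique solution $x^*$. Every $S$-admissible sequence satisfies $\limsup_j\langle(f-A)x^*,J(w_j-x^*)\rangle\le0$.*

*Proof.* Part (1) follows from
$$\langle(w_j-R_jw_j)-(z-R_jz),J(w_j-z)\rangle\ge0.$$

For (2), take $Q$ from Proposition 2.1. By (3.1), the mapping $Q\circ(I-tA+tf)$ is a contraction for some small $t>0$. Let $x^*$ be its fixed point, and put $v=(f-A)x^*$ and $u=x^*+tv$. Then $z_s\to Qu=x^*$.

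Since $z_s-Sz_s=s(u-Sz_s)$, admissibility gives
$$\limsup_j\langle u-Sz_s,J(w_j-z_s)\rangle\le0.$$
As $s\downarrow0$, we have $u-Sz_s\to tv$, and $\langle v,J(w_j-z_s)-J(w_j-x^*)\rangle\to0$ uniformly in $j$. This proves the asserted inequality.

Constant sequences in $\operatorname{Fix}(S)$ are admissible, so $x^*$ solves (1.1). Adding the inequalities for two solutions gives $\sigma\|x_1^*-x_2^*\|^2\le0$, which proves uniqueness. ∎

**Lemma 3.2.** *For large $k$, the first equation of (1.2) has a unique solution $y_k$ for each $x_k$. The sequences $\{x_k\}$ and $\{y_k\}$ are bounded, and $y_k-T_ky_k\to0$.*

*For $p\in F$, put $\hat x_k=x_k-p$, $\hat y_k=y_k-p$ and*
$$D_k=D(\hat x_k,\hat y_k)+D(\hat x_{k+1},\hat y_k),\qquad \tau_k=\frac{2\sigma\alpha_k}{\beta_k+2\sigma\alpha_k}.$$
*Then there is $M$ such that, for large $k$,*
$$\Phi(\hat y_{k+1})\le\Phi(\hat y_k)+M(\lambda_k+\lambda_{k+1}),\tag{3.2}$$
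$$D_k\le\Phi(\hat x_k)-\Phi(\hat x_{k+1})+M\lambda_k,\tag{3.3}$$
$$\Phi(\hat x_{k+1})\le(1-\tau_k)\Phi(\hat x_k)+\tau_k\Big(\frac{\langle(f-A)p,J\hat y_k\rangle}{2\sigma}+o(1)\Big).\tag{3.4}$$

*Proof.* Let $\sigma'=\gamma'-\rho$. By (3.1), for large $k$ we have $\|(1-\beta_k)I-\alpha_kA\|\le1-\beta_k-\alpha_k\gamma'$. So the right side of the first equation of (1.2) is a contraction in $y_k$. Moreover,
$$(\beta_k+\sigma'\alpha_k)\|\hat y_k\|\le\beta_k\|\hat x_k\|+\alpha_k\|(f-A)p\|,$$
$$\|\hat x_{k+1}\|\le(1-\sigma'\gamma_k)\|\hat y_k\|+\gamma_k\|(f-A)p\|.$$
Thus $\|\hat y_k\|$ and $\|\hat x_{k+1}\|$ are at most $\max\{\|\hat x_k\|,\|(f-A)p\|/\sigma'\}$, and both sequences are bounded.

Put $\hat z_k=T_ky_k-p$ and $\xi_k=f(y_k)-AT_ky_k$. These sequences are bounded, and
$$\hat y_k=\beta_k\hat x_k+(1-\beta_k)\hat z_k+\alpha_k\xi_k,\qquad\hat x_{k+1}=\hat z_k+\gamma_k\xi_k.$$
In particular, $y_k-T_ky_k\to0$. The first identity and $\Phi(\hat z_k)\le\Phi(\hat y_k)$ yield
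$$\begin{aligned}\beta_kD(\hat x_k,\hat y_k)+(1-\beta_k)D(\hat z_k,\hat y_k)&=\beta_k\Phi(\hat x_k)+(1-\beta_k)\Phi(\hat z_k)-\Phi(\hat y_k)+\alpha_k\langle\xi_k,J\hat y_k\rangle\\&\le\beta_k\big(\Phi(\hat x_k)-\Phi(\hat y_k)\big)+\alpha_k\langle\xi_k,J\hat y_k\rangle .\end{aligned}\tag{3.5}$$
Divide by $\alpha_k+\beta_k$, which is eventually at most $1-\beta_k$. By boundedness,
$$D(\hat x_k,\hat y_k)+D(\hat z_k,\hat y_k)\le\Phi(\hat x_k)-\Phi(\hat y_k)+O(\lambda_k).\tag{3.6}$$
The functions $\Phi$ and $D(\cdot,\hat y_k)$ are Lipschitz on bounded sets, uniformly in $k$. Hence
$$\Phi(\hat x_{k+1})\le\Phi(\hat y_k)+O(\gamma_k),\qquad D(\hat x_{k+1},\hat y_k)\le D(\hat z_k,\hat y_k)+O(\gamma_k).\tag{3.7}$$
Estimates (3.2) and (3.3) follow from (3.6) and (3.7).

Finally, $\xi_k=(f-A)y_k+o(1)$, so
$$\langle\xi_k,J\hat y_k\rangle\le-2\sigma\Phi(\hat y_k)+\langle(f-A)p,J\hat y_k\rangle+o(1).$$
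Insert this in (3.5), discard the nonnegative left side, and use (3.7). The ratio $\tau_k/\lambda_k$ lies between $\min\{1,2\sigma\}$ and $\max\{1,2\sigma\}$, so $\gamma_k=o(\tau_k)$. This gives (3.4). ∎

We can now prove the convergence theorems.

**Theorem 3.1.** *Assume (H1)–(H3). Suppose that $T_k\to T$ pointwise as $k\to\infty$ in an infinite set $N$, and that $\operatorname{Fix}(T)=F$. Then $\{x_k\}$ converges strongly to the unique solution of (1.1) in each of the following cases.*

- *(a) $X$ is $\omega$-smooth or $X^*$ is uniformly $\omega$-smooth, and $(G_\omega)$ holds.*
- *(b) $m(k)\to0$ in $\lambda$-density and $d$ is tight.*
- *(c) $X$ is finite-dimensional and $m(k)\to0$ in $\lambda$-density.*

*Proof.* Let $x^*$ be given by Lemma 3.1. Apply Lemma 3.2 with $p=x^*$, and put $v=(f-A)x^*$ and $b_k=\langle v,J\hat y_k\rangle$. By (3.4) and Lemma 2.2, it suffices to show that $E=\{k:b_k>\varepsilon\}$ is negligible for each $\varepsilon>0$. Suppose that it is not.

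(a) Summing (3.3) shows that $\{D_k\}$ satisfies the hypothesis of Lemma 2.3. Apply that lemma with $B_j=\{d\,\omega(m)>1/j\}$ to obtain $K$ and $k_j\in E$. Let $n_j$ be an element of $N$ nearest to $k_j$. Then $n_j\to\infty$. We claim that $b_{k_j}-b_{n_j}\to0$.

Only those $j$ with $k_j\notin N$ need attention. For them, $\omega(m(k_j))\le1/j$, so $m(k_j)\to0$. The interval $I_j$ with endpoints $k_j$ and $n_j$ has weight at most $m(k_j)$.

Join $\hat y_{k_j}$ and $\hat y_{n_j}$ by the chain $\dots,\hat y_l,\hat x_{l+1},\hat y_{l+1},\dots$ with indices in $I_j$. This chain has $2d(k_j)$ links, each joining some $\hat x$ to some $\hat y$. By (2.2), the corresponding numbers $D(\hat x,\hat y)$ have sum at most $Km(k_j)$.

Fix $\Lambda\ge1$, and apply Lemma 2.1 to every link with $t=\Lambda m(k_j)$. If $X$ is $\omega$-smooth, we obtain, for large $j$,
$$|b_{k_j}-b_{n_j}|\le\frac K\Lambda+2C\,d(k_j)\,\omega(\Lambda m(k_j))\le\frac K\Lambda+\frac{2C\Lambda}{j}.\tag{3.8}$$
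Letting $j\to\infty$ and then $\Lambda\to\infty$ proves the claim. If $X^*$ is uniformly $\omega$-smooth, the same bound holds for $\|y_{k_j}-y_{n_j}\|$. The claim then follows from (H1).

By Lemmas 3.2 and 3.1(1), the sequence $\{y_{n_j}\}$ is $T$-admissible. Hence $\limsup_jb_{n_j}\le0$, which contradicts $b_{k_j}>\varepsilon$.

(b) The $\omega$-smooth case of (a) uses (2.1) only for the vector $v$ and for one radius $R$. Choose a modulus satisfying (2.1) for this pair. By Lemma 2.4, $(G_\omega)$ holds, and the same argument applies.

(c) Choose $k_j\in E$ tending to infinity with $m(k_j)\to0$. Let $n_j$ be the largest element of $N$ not exceeding $k_j$. Passing to a subsequence, assume that $y_{n_j}\to p'$. Since $y_{n_j}-T_{n_j}y_{n_j}\to0$ and $T_{n_j}p'\to Tp'$, we have $p'\in F$. Summing (3.2) with centre $p'$ gives
$$\Phi(y_{k_j}-p')\le\Phi(y_{n_j}-p')+2Mm(k_j)\to0.$$
Thus $b_{k_j}\to\langle v,J(p'-x^*)\rangle\le0$, again a contradiction. ∎

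**Theorem 3.2.** *Assume (H1)–(H3). Let $X$ be uniformly convex, and let $X$ or $X^*$ be uniformly $\omega$-smooth. For each $i\ge1$, suppose that $T_k\to S_i$ pointwise along an infinite set $N_i$ satisfying $(G_\omega)$. If $\bigcap_i\operatorname{Fix}(S_i)=F$, then $\{x_k\}$ converges strongly to the unique solution of (1.1).*

*Proof.* Put $S=\sum_i2^{-i}S_i$. By Proposition 2.2, $\operatorname{Fix}(S)=F$. Define $x^*$, $b_k$ and $E$ as above, and suppose that $E$ is nonnegligible. Let $d_i$ and $m_i$ be the functions associated with $N_i$. Apply Lemma 2.3 with
$$B_j=\bigcup_{i\le j}\{d_i\,\omega(m_i)>1/j\}.$$

Fix $i$, and let $n_j\in N_i$ be nearest to $k_j$. By Lemma 2.1(2) or (3), the bound (3.8) holds for $\|J\hat y_{k_j}-J\hat y_{n_j}\|$ or for $\|y_{k_j}-y_{n_j}\|$. Uniform convexity makes $J^{-1}$ uniformly continuous on bounded sets. So in both cases $y_{k_j}-y_{n_j}\to0$. Hence $\{y_{k_j}\}$ is $S_i$-admissible for every $i$.

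Since $\|z-S_iz\|\le2\|z-x^*\|$ for all $i$, we may sum the admissibility inequalities with weights $2^{-i}$. Thus $\{y_{k_j}\}$ is $S$-admissible. Lemma 3.1(2) now contradicts $b_{k_j}>\varepsilon$. ∎

**Remark 3.1.** These theorems relate to earlier work as follows.

(i) The set $C$ in Theorem 2.1 is a closed linear subspace, so it may be taken as the space, and it satisfies (H1). Also, $\gamma_k=O(\alpha_k)$ implies $\gamma_k/\lambda_k\to0$. Hence Theorem 2.1 follows from Theorem 3.1(b) with $N=\mathbb N$. For that choice of $N$, our weakening of the hypotheses is routine. The new points are sparse sets $N$ and the necessity proved in Section 4.

(ii) Theorem 3.2 applies to $T_k=S_{i(k)}$, where $\{S_i\}$ is any countable nonexpansive family with a common fixed point. In $L^q$, $1<q<\infty$, with $\lambda_k\asymp1/k$, it suffices that for each $i$ the waiting time from step $k$ to the next use of $S_i$ be $o(\sqrt k)$. No uniformity in $i$ is needed.

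(iii) Bounding the displacement over a block of steps by the decrease of a squared distance is an idea from the theory of quasi-cyclic products [17]. Estimate (3.8) adapts it so that smoothness in one direction can replace convexity of the norm.

## 4. Sharpness of the convergence criteria

Fix parameters satisfying (H3). Call $N$ *adequate for $X$* if (1.2) converges strongly to the solution of (1.1) for all data satisfying (H2) such that $T_k\to T$ pointwise along $N$ and $\operatorname{Fix}(T)=F$.

The counterexamples use projections onto slowly turning lines, a device familiar from divergent products of projections [11].

**Lemma 4.1.** *Let $X$ satisfy (H1), and let $\|v\|=1$. Let $h_j\in X$ satisfy $\|h_j\|\ge1$, $\langle v,Jh_j\rangle=0$ and $Jh_j/\|h_j\|\to0$ weak\*. Put $g_j(t)=\|h_j+tv\|$, and let $E\subset\mathbb N\setminus N$ be nonnegligible.*

*Suppose that there are $c,C>0$ and $t_j\in(0,1/c]$ with $g_j'(t_j)=c$ and with the following property. For all $j$ and all $k\in E$, there are points $0=\theta_0\le\dots\le\theta_{d(k)}=t_j$ such that*
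$$\sum_{l=1}^{d(k)}(\theta_l-\theta_{l-1})\big(g_j'(\theta_l)-g_j'(\theta_{l-1})\big)\le Cm(k).\tag{4.1}$$
*Then $N$ is not adequate for $X$.*

*Proof.* The function $g_j$ is convex and $g_j'(0)=0$, so $g_j\ge1$. The unit vectors $u_j(t)=(h_j+tv)/g_j(t)$ satisfy $\langle v,Ju_j(t)\rangle=g_j'(t)$. For $s,t\in[0,t_j]$, convexity gives
$$\langle u_j(s),Ju_j(t)\rangle=\frac{g_j(t)+(s-t)g_j'(t)}{g_j(s)}\ge1-(s-t)\big(g_j'(s)-g_j'(t)\big)\ge0.\tag{4.2}$$

Choose $\eta>0$ and disjoint, nonadjacent windows $W_j$, moving to infinity, with $\lambda(E\cap W_j)\ge\eta$. We take them so late that $0\notin W_j$, that $\sum_{k\in W_j}\gamma_k\le1$, and that $\alpha_k+\beta_k\le1$ on $W_j$.

For each gap $G$ that meets $E\cap W_j$, choose $k_G\in G\cap E\cap W_j$ with the least value of $d$, and take the points $\theta_l$ belonging to $k_G$. Put
$$t(k)=\theta_{\min\{d(k),d(k_G)\}}\qquad(k\in G\cap W_j),$$
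and put $t(k)=0$ at the other points of $W_j$. Then $t(k)=t_j$ on $E\cap W_j$, and $t(k)=0$ on $N\cap W_j$.

For $k-1,k\in W_j$, define
$$c_k=\big(t(k)-t(k-1)\big)\big(g_j'(t(k))-g_j'(t(k-1))\big)\in[0,1].$$
Across a gap, $t(k)$ climbs the points $\theta_l$ and then descends them. So the gap contributes at most $2\min\{1,Cm(k_G)\}$ to $\sum c_k$. All but at most two of these gaps lie in $W_j$ together with their neighbouring points of $N$. For those gaps, the numbers $m(k_G)$ have sum at most $2\lambda(W_j)\le4$. Hence the sum of the $c_k$ over $W_j$ is at most $8C+4$.

For $k\in W_j$, put
$$u_k=u_j(t(k)),\qquad\varphi_k=Ju_k,\qquad T_kx=\langle x,\varphi_k\rangle u_k.$$
Put $T_k=0$ outside the windows. These linear mappings are nonexpansive and tend to $0$ pointwise along $N$. Thus $T=0$ and $F=\operatorname{Fix}(T)=\{0\}$. Take $f\equiv v$, $A=I$ and $x_0=0$. Since $|1-\alpha_k-\beta_k|<1$, the scheme is well defined.

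For $k\in W_j$, let $s_k=\langle y_k,\varphi_k\rangle$. From (1.2),
$$s_k=\lambda_k\langle v,\varphi_k\rangle+(1-\lambda_k)\langle x_k,\varphi_k\rangle,\qquad x_{k+1}=\gamma_kv+(1-\gamma_k)s_ku_k.$$
At the first index of $W_j$ we have $x_k=\gamma_{k-1}v$, so $s_k\ge\lambda_k\langle v,\varphi_k\rangle\ge0$. Let $\bar s=\max_{k\in W_j}s_k$. By (4.2) and induction, at each later index $s_k\ge0$ and
$$\begin{aligned}s_k&\ge\lambda_k\langle v,\varphi_k\rangle+(1-\lambda_k)(1-\gamma_{k-1})(1-c_k)s_{k-1}\\&\ge\lambda_k\langle v,\varphi_k\rangle+s_{k-1}-(\lambda_k+\gamma_{k-1}+c_k)\bar s .\end{aligned}$$
Summing over $W_j$ gives $\bar s\ge c\eta-(8C+7)\bar s$. Therefore $\bar s\ge c\eta/(8C+8)$ in every window. Since $\|x_{k+1}\|\ge\langle x_{k+1},\varphi_k\rangle\ge(1-\gamma_k)s_k$, the sequence $\{x_k\}$ does not converge to $0$. ∎

**Lemma 4.2.** *For every modulus $\omega$ there is a uniformly $\omega$-smooth space $X_\omega$, isomorphic to $\ell^2$, such that every set $N$ adequate for $X_\omega$ satisfies $(G_\omega)$.*

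*Proof.* Normalize $\omega(1)=1$, and put $\ell_n=\omega^{-1}(2^{-n})$. By concavity, $\ell_{n+1}\le\ell_n/2$. Construct a Cantor set as follows. Generation $0$ is $[1,2]$. Each interval of generation $n$ has length $\ell_n$ and contains, at its two ends, two intervals of generation $n+1$.

Let $\nu$ be the natural probability measure, which gives mass $2^{-n}$ to each interval of generation $n$. An interval $I$ with $\ell_{n+1}<|I|\le\ell_n$ meets at most three intervals of generation $n$. Hence $\nu(I)\le6\,\omega(|I|)$.

Write $|x|$ for the norm of $\ell^2$. Let $X_\omega=\mathbb R\times\ell^2$, with
$$\|(s,x)\|=\int\max\{|s|,\tau|x|\}\,d\nu(\tau).$$
Then $\max\{|s|,|x|\}\le\|(s,x)\|\le\max\{|s|,2|x|\}$. Where $|s|>2|x|$, the norm equals $|s|$. Where $x\ne0$, its gradient is
$$\Big(\operatorname{sgn}(s)\,\psi(t),\ \chi(t)\frac{x}{|x|}\Big),\qquad t=\frac{|s|}{|x|},\quad\psi(t)=\nu([0,t]),\quad\chi(t)=\int_{(t,\infty)}\tau\,d\nu(\tau).$$
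Both $\psi$ and $\chi$ have modulus of continuity $O(\omega)$, and $\psi=0$ on $[0,1]$.

On the part of the unit sphere where $|s|\le3|x|$, we have $|x|\ge1/3$, so $s/|x|$ and $x/|x|$ are Lipschitz there. Two sufficiently close unit vectors that are not both in this part satisfy $|s|>2|x|$ with the same sign of $s$, and so have the same gradient. Thus the gradient has modulus of continuity $O(\omega)$ on the unit sphere. By homogeneity and the concavity of $\omega$, so does $J$ on bounded sets. Hence $X_\omega$ is uniformly $\omega$-smooth, and in particular it satisfies (H1).

Suppose that $E=\{d\,\omega(m)>\varepsilon\}$ is nonnegligible for some $\varepsilon\in(0,1]$. Take $v=(1,0)$ and $h_j=(0,e_j)$, where $\{e_j\}$ is the standard basis of $\ell^2$. Then $Jh_j/\|h_j\|=(0,\chi(0)e_j)$ annihilates $v$ and tends weak\* to $0$. Also $g_j'=\psi$ on $[0,\infty)$. Choose $n_0$ with $c:=2^{-n_0}\le\varepsilon/4$, and let $t_j=1+\ell_{n_0}$. Then $\psi(t_j)=c$ and $ct_j\le1$.

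Let $k\in E$. If $d(k)=1$, the sum in (4.1) is at most $1\le m(k)/\omega^{-1}(\varepsilon)$.

If $d(k)\ge2$, choose $n\ge0$ with $2^{n+1}\le d(k)<2^{n+2}$. Partition $[0,t_j]$ into the $2^n$ intervals of generation $n_0+n$ that it contains and the $2^n$ complementary intervals, which may be degenerate. Repeat points to obtain $d(k)$ pieces. Since $\psi$ is constant on each complementary interval, the sum in (4.1) equals $c\,\ell_{n_0+n}$. Finally,
$$\omega(\ell_{n_0+n})=2^{-n_0-n}<\frac{\varepsilon}{d(k)}<\omega(m(k)),$$
so this sum is at most $m(k)$. By Lemma 4.1, $N$ is not adequate for $X_\omega$. ∎

**Theorem 4.1.** *Fix parameters satisfying (H3) and an infinite set $N$. All spaces below are assumed to satisfy (H1).*

1. *For each modulus $\omega$, the set $N$ is adequate for every $\omega$-smooth space if and only if $(G_\omega)$ holds.*
2. *$N$ is adequate for every space if and only if $m(k)\to0$ in $\lambda$-density and $d$ is tight. The criterion is the same if only uniformly smooth renormings of $\ell^2$ are considered.*
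3. *If $N$ is adequate for some infinite-dimensional space $X$, then $d(k)m(k)\to0$ in $\lambda$-density. This condition is also sufficient when $X$ or $X^*$ is $2$-uniformly smooth, in particular in $L^q$ for $1<q<\infty$.*
4. *$N$ is adequate for a given nonzero finite-dimensional space if and only if $m(k)\to0$ in $\lambda$-density.*

*Proof.* All the sufficiency assertions are contained in Theorem 3.1. Necessity in (1) is Lemma 4.2. Necessity in (2) follows from Lemmas 2.4 and 4.2.

(3) Suppose that $E=\{dm>\varepsilon\}$ is nonnegligible, and fix a unit vector $v$. The annihilator of $v$ in $X^*$ is infinite-dimensional and reflexive, so it contains a normalized weakly null sequence. Let $h_j$ be unit vectors at which these functionals take the value $1$. By smoothness, the functionals are the $Jh_j$.

Since $g_j(0)=1$ and $g_j(3)\ge2$, we have $g_j'(3)\ge1/3$. The derivative $g_j'$ is continuous, so $g_j'(t_j)=1/3$ for some $t_j\in(0,3]$. For $k\in E$, divide $[0,t_j]$ into $d(k)$ equal parts. The sum in (4.1) is then at most $1/d(k)\le m(k)/\varepsilon$, and Lemma 4.1 applies.

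(4) Suppose that $E=\{m>\varepsilon\}$ has weight at least $\eta>0$ in infinitely many windows. Each window meets at most $2+4/\varepsilon$ gaps on which $m>\varepsilon$. So infinitely many gaps $G$ satisfy $\lambda(G)\ge\eta':=\eta/(2+4/\varepsilon)$.

Take $T_k=0$ on $N$ and $T_k=I$ elsewhere, with $f\equiv v\ne0$, $A=I$ and $x_0=0$. Then $F=\{0\}$ and $x_k=s_kv$ with $s_k\in[0,1]$. For $k\notin N$,
$$1-s_{k+1}=(1-\gamma_k)(1-\lambda_k)(1-s_k).$$
Hence $s_k\ge1-e^{-\eta'}$ immediately after each of these gaps, and $x_k\not\to0$. ∎

**Corollary 4.1.** *Assume (H3), with $\lambda_k\asymp k^{-a}$ and $0<a\le1$. Suppose that consecutive positive elements $n<n'$ of $N$ satisfy $n'-n\asymp n^b$, where $0\le b<1$. Then $N$ is adequate*

- *for a nonzero finite-dimensional smooth space if and only if $b<a$;*
- *for an infinite-dimensional $L^q$, $1<q<\infty$, if and only if $b<a/2$;*
- *for all $r$-uniformly smooth spaces, $1<r\le2$, if and only if $b<a(r-1)/r$;*
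- *for all uniformly smooth spaces if and only if $b=0$.*

*Proof.* Off $N$ we have $d(k)=O(k^b)$ and $m(k)\asymp k^{b-a}$. If $b>0$, then $d(k)\asymp k^b$ on the middle halves of the gaps. These middle halves carry a proportion of the total weight that is bounded below, so their union is nonnegligible. Now apply Theorem 4.1, using Lemma 4.2 with $\omega(t)=t^{r-1}$ for the third assertion. ∎

**Remark 4.1.** In $X_\omega$ and in $\ell^2$, the criteria remain necessary even if we require $T_k=T$ for every $k\in N$.

To see this, take $v$ and $h_j$ to be coordinate vectors. Every $T_k$ in Lemma 4.1 is then a positive operator. For $k\in N\cap W_j$, it is the coordinate projection onto $\mathbb Rh_j$. Multiply these projections by $1-\varepsilon_j$, where $\varepsilon_j\in(0,1)$. The iterates in $W_j$ depend continuously on $\varepsilon_j$ and not on the other windows. So half of the lower bound survives if $\varepsilon_j$ is small enough.

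Now replace $T_k$, for all $k\in N$, by the diagonal operator $T$ with $Tv=0$ and $Th_j=(1-\varepsilon_j)h_j$. This operator is nonexpansive, and $\operatorname{Fix}(T)=\{0\}$. By positivity, the replacement can only increase the coordinates of the iterates $x_k$. Hence $x_k\not\to0$.

**Remark 4.2.** Parts (1) and (2) of Theorem 4.1 are exact for classes of spaces, while parts (3) and (4) are exact for the individual spaces named there. We do not claim that $(G_\omega)$ is necessary in every individual $\omega$-smooth space. The space $L^q$ with $1<q<2$ shows that convexity can permit longer gaps than the modulus of smoothness alone guarantees.
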